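# Limits of Rigorous Uncertainty Bounds for Subset-of-Data Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning-based control, Gaussian Process Regression is often run on $m$ out of $N$ samples collected in closed loop. The samples are usually selected from the inputs alone, and this has been taken to preserve frequentist uncertainty bounds. We show that it does not. For every deterministic selection rule that ignores the order of the inputs, there is a feedback law under which no estimator can use the retained outputs to tell two ground truths apart. The best possible half-width is asymptotically $\min\{B,R\sqrt{2\log(N/m)}\}$, where $B$ is the norm bound and $R$ the noise level. Such a rule is therefore as harmful as one that deliberately keeps the largest noise values. For maximum variance selection, ordinary bisection already makes the posterior mean inconsistent, for every ground truth. Finally, we give a randomized variance-based rule that ignores the order and loses only a factor of order $\sqrt{\log(N/\delta)}$.

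## 1 Introduction

Safety guarantees in learning-based control rest on tubes around a learned model that contain the ground truth with high probability. Fiedler, Scherer, and Trimpe (2021) showed that for Gaussian Process Regression (GPR) such tubes become practical when they are computed a posteriori, from the data actually observed. Their Theorem 1 allows each input to depend on earlier outputs, as is needed in closed loop.

To limit the cost of GPR, one often keeps only part of the data. Fiedler et al. (2021, Section 3.1) state that their theorem carries over unchanged to all subset approximations with fixed kernel parameters, and they name maximum variance selection as an instance. This rule never sees an output, so it is indeed harmless if the inputs are independent of the noise. In closed loop, however, whether a sample is kept depends on later inputs, and these depend on its noise.

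In this work, we determine how far the bounds can be extended to selected data. We prove a lower bound, sharp in its leading constant, that holds for all estimators and all deterministic rules that treat the inputs as a set. We show that randomization removes the obstruction. Two explicit examples show that the failure needs neither a contrived feedback law nor extreme input precision. The bounds of Fiedler et al. for the full data set are not affected.

## 2 Background

### 2.1 Gaussian Process Regression and Frequentist Bounds

Let $k$ be a continuous kernel on $D\subseteq\mathbb R^d$ with $k(x,x)=1$, Reproducing Kernel Hilbert Space $H$, and feature map $\phi(x)=k(\cdot,x)$. The ground truth $f\in H$ satisfies $\|f\|\le B$, and $y_n=f(x_n)+\epsilon_n$ for $n=1,\dots,N$. With respect to some filtration, $(x_n)$ is predictable and $(\epsilon_n)$ is adapted and conditionally $R$-subgaussian. A *policy* computes $x_n$ from earlier data and, possibly, independent random numbers. We write $\phi_n=\phi(x_n)$, and $\Phi$ is the standard normal distribution function.

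Fix a nominal noise variance $\lambda>0$. For weights $w\in[0,1]^N$ define
$$V_w=\lambda I+\sum_n w_n\,\phi_n\otimes\phi_n,\qquad Z_w=\sum_n w_n\epsilon_n\phi_n,$$
$$\sigma_w^2(x)=\lambda\langle\phi(x),V_w^{-1}\phi(x)\rangle,\qquad \Gamma_w=\log\det(V_w/\lambda).$$
We identify a subset $S$ of the samples with its indicator vector. GPR on $S$ has posterior variance $\sigma_S^2$ and posterior mean $\mu_S(x)=\langle\phi(x),V_S^{-1}\sum_{n\in S}y_n\phi_n\rangle$. With the usual kernel matrix $K_S$, we have $\Gamma_S=\log\det(I+K_S/\lambda)$. Since $\mu_S(x)-f(x)=\langle\phi(x),V_S^{-1}(Z_S-\lambda f)\rangle$, the Cauchy–Schwarz inequality gives
$$|\mu_S(x)-f(x)|\le\big(B+\lambda^{-1/2}\|Z_S\|_{V_S^{-1}}\big)\,\sigma_S(x).\tag{1}$$
If $S$ is the full data set, then with probability at least $1-\delta$,
$$|\mu_S(x)-f(x)|\le\Big(B+\frac{R}{\sqrt\lambda}\sqrt{\Gamma_S+2\log(1/\delta)}\Big)\sigma_S(x)\quad\forall x\in D.\tag{2}$$
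See Abbasi-Yadkori (2013) and Chowdhury and Gopalan (2017). For $\lambda\le1$, this is exactly the tube in Theorem 1 of Fiedler et al. (2021).

### 2.2 Selection Rules

A *selection rule* maps the inputs $x_1,\dots,x_N$ to a subset $S$. A deterministic rule is *order-blind* if, for distinct inputs, the set of retained inputs depends only on the set $\{x_1,\dots,x_N\}$.

*Maximum variance selection* starts with $S=\emptyset$ and repeatedly adds an index $n\notin S$ that maximizes $\sigma_S^2(x_n)$, until $|S|=m$. It is order-blind if ties are broken by location. So are farthest point sampling and exact D-optimal selection.

### 2.3 Related Work

Lattimore (2023) and Hu and Simchi-Levi (2026) showed that the log-determinant in (2) is unavoidable for certain kernels under adaptive sampling. These results concern the full data set, where (2) is valid. Lahr et al. (2026) remark that probabilistic bounds of this type cover only growing data sets and hence do not apply to subset strategies. We are not aware of a published counterexample for input-only rules, or of a lower bound that excludes other estimators. Selection bias in general is studied by Russo and Zou (2016), and inference for targets chosen after active data collection by Nishino et al. (2026).

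The closest construction is due to Ben-Eliezer and Yogev (2020). They use bisection, in the spirit of Littlestone (1988), to make a random sample of a stream unrepresentative. Their adversary observes the sampler's decisions, whereas ours observes outputs and the selection takes place afterwards. Our use of Ramsey's theorem to make a rule depend only on ranks follows Yao (1981) and Alon et al. (2019).

Our randomized rule is related to ridge leverage sampling (Alaoui and Mahoney 2015) and to the fixed point equation for Lewis weights (Cohen and Peng 2015). Its analysis combines the method of mixtures (de la Peña, Klass, and Lai 2004) with a PAC-Bayesian change of measure (Catoni 2007).

## 3 Frequentist Uncertainty Bounds after Data Selection

Our main result applies to any procedure that knows the policy and observes
$$O=\big(x_1,\dots,x_N,\ (y_n)_{n\in S}\big).$$
Thus only the discarded outputs are withheld.

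**Theorem 1.** *Let $x^\circ$ be a non-isolated point of $D$, let $U$ be a neighborhood of it, and let the noise be i.i.d. $\mathcal N(0,R^2)$ with $R>0$. Let $1\le m\le N$, $0<\Delta\le B$ and $f_\pm=\pm\Delta k(\cdot,x^\circ)$. For every deterministic order-blind rule that keeps at most $m$ samples, there is a single policy with inputs in $U$ such that the laws of $O$ under $f_+$ and $f_-$ have total variation distance at most*
$$\eta=\frac{2m}{N\,\Phi(-\Delta/R)}+\exp\Big(-\frac{m\Delta^2}{8R^2}\Big).$$
*Consequently, any interval computed from $O$ that covers $f(x^\circ)$ with probability at least $1-\delta$ under both ground truths has half-width at least $\Delta$ with probability at least $1-2\delta-\eta$.*

*Proof.* (Idea) On a suitable finite set, the rule keeps a fixed pattern of ranks. The policy performs rejection sampling on the outputs and places its inputs so that accepted samples occupy exactly those ranks. The full proof is in Section A.1.

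For example, suppose that $B\ge R$ and one percent of the data is kept. Then the half-width is at least $R$ with probability at least $0.87-2\delta-e^{-m/8}$, however large $m$ is.

A matching upper bound follows from the argument for Proposition 2 of Fiedler et al. (2021) and a union bound. Write $k_S(x)=(k(x_n,x))_{n\in S}$.

**Proposition 2.** *Let $\ell=\log\binom Nm+\log(1/\delta)$. With probability at least $1-\delta$, for all $S$ with $|S|=m$ and all $x\in D$,*
$$|\mu_S(x)-f(x)|\le B\sigma_S(x)+R\,\|(K_S+\lambda I)^{-1}k_S(x)\|\sqrt{m+2\sqrt{m\ell}+2\ell}.$$
*Moreover, fix $R>0$ and $\delta<1/2$, and let $m\to\infty$ and $N/m\to\infty$ with $B$ bounded away from zero. For every deterministic order-blind rule that keeps $m$ samples, and inputs in a sufficiently small neighborhood of a non-isolated point $x^\circ$, the smallest half-width that can be guaranteed at $x^\circ$ is*
$$(1+o(1))\min\big\{B,\ R\sqrt{2\log(N/m)}\big\}.\tag{3}$$

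The proof is in Section A.2. The upper bound also covers rules that inspect the outputs. To leading order, hiding the outputs from the rule therefore gives no protection on these designs.

### 3.1 Bounds under Randomized Selection

Uniform subsampling escapes Theorem 1, but it may discard the only sample in a poorly explored region. The purpose of variance-based selection is to discard only samples at which the posterior variance is small. We now show that this purpose is compatible with ignoring the order.

Let $L=\log(6N/\delta)$ and $q=\lceil4L\rceil$, and choose a variance level $\tau>0$. Define the soft threshold
$$\pi(v)=\mathbb P[v\chi_q^2>q\tau].$$

**Theorem 3.** *Let $\delta\in(0,1)$ and $\tau\le\lambda/(32L)$. The equations $p_n=\pi(\sigma_p^2(x_n))$, $n=1,\dots,N$, have a unique solution $p\in[0,1]^N$. Keep each sample $n$ independently with probability $p_n$. Then*
$$\mathbb E\big[|S|\,\big|\,\mathrm{data}\big]\le1+\frac{4\lambda\Gamma_p}{\tau},\qquad\Gamma_p\le\Big(1+\frac1\lambda\Big)\mathbb E[\Gamma_S\mid\mathrm{data}].$$
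*Furthermore, with probability at least $1-\delta$, we have $\sigma_S^2(x_n)\le8\tau$ for all $n\notin S$ and*
$$|\mu_S(x)-f(x)|\le\Big(B+\frac{11R}{\sqrt\lambda}\sqrt{L\big(\Gamma_p+\log(6/\delta)\big)}\Big)\sigma_S(x)\quad\forall x\in D.$$

*Proof.* (Idea) The weights $p_n$ depend on future inputs. However, they are averages of predictable rules indexed by $q$ functions drawn from a centered posterior. Drawing these functions from the prior instead costs $q$ log-determinants. The full proof is in Section A.3.

By uniqueness of $p$, the law of the retained set of inputs does not depend on their order.

### 3.2 Using the Bounds

**Order of the data.** If the order is available, there is a simpler remedy, in the style of Csató and Opper (2002). Pass once through the data in the order of collection, and keep a sample if its current posterior variance exceeds $\tau$. This decision is predictable, so (2) holds unchanged: apply it to the features $1_{\{n\in S\}}\phi_n$. Hence neither determinism nor order-blindness can be dropped from Theorem 1.

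**Amount of randomness.** A random choice among $M$ deterministic order-blind rules does not help if $Mm\ll N$. The union of their selections is again such a rule, so Theorem 1 applies with $Mm$ in place of $m$.

**Inducing points.** Methods that select inducing points but still use all outputs, such as that of Calandriello et al. (2019), are outside the scope of the lower bound.

## 4 Examples

The policy in Theorem 1 is tailored to the rule, and its inputs may be extremely close together. For maximum variance selection, we remove each of these features in turn.

### 4.1 Bisection

Consider the standard search for a root of $f$ on $D=[-1,1]$,
$$x_1=0,\qquad x_{n+1}=x_n-2^{-n}s_n,\qquad s_n=\operatorname{sign}(y_n),$$
and let $x^*=\lim_n x_n$.

**Theorem 4.** *Let $k(x,x')=\kappa(x-x')$, where $\kappa\in C^4(\mathbb R)$ is positive definite, $\kappa(0)=1$, and $|\kappa(t)|<1$ for $t\ne0$. Let $\|f\|\le B$ and let the noise be i.i.d. $\mathcal N(0,R^2)$ with $R>0$. Apply maximum variance selection, with any input-based tie-breaking, to $N$ bisection samples. Assume $m\to\infty$ and $m\le\Phi(-B/R)N/2$. Then there is a random sign $s^*$ such that, with $a=f(x^*)/R$,*
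$$\mu_S(x^*)-f(x^*)\longrightarrow s^*R\,\frac{\Phi'(a)}{\Phi(s^*a)}\ne0\quad\text{in probability}.$$
*The right side of (2) at $x^*$ is $O(\sqrt{\log m/m})$, so (2) fails with probability tending to one.*

The proof is in Section A.4. The theorem covers the Squared Exponential (SE) kernel and Matérn kernels with $\nu>2$. For $f=0$, the error has limiting size $R\sqrt{2/\pi}$ even if a quarter of the data is kept.

### 4.2 Inputs of Finite Precision

Bisection uses $N$ bits per input. In two dimensions, $O(\log N)$ bits suffice, and the posterior mean reaches the full noise term in (3).

**Proposition 5.** *Let $k(x,x')=\exp(-|x-x'|^2/2)$, and let $D$ contain a ball around $0$ in $\mathbb R^d$, $d\ge2$. Let $f=0$ and let the noise be i.i.d. $\mathcal N(0,R^2)$ with $R>0$. Assume $m\to\infty$ and $m\le N/8$, and define $\Delta$ by $\Phi(-\Delta/R)=2m/N$. There are a constant $c=c(\lambda)>0$ and deterministic policies such that, with probability tending to one, maximum variance selection started at $x_1$ gives*
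$$\mu_S(0)\ge(1-o(1))\Delta,$$
*while the right side of (2) at $0$ tends to zero. This remains true if every input is displaced by an arbitrary vector of length at most $cN^{-8}$.*

The proof is in Section A.5.

## 5 Conclusion

A-posteriori uncertainty bounds for GPR do not extend to deterministic order-blind selection of closed-loop data, and no change of estimator repairs this. Rigorous and shrinking tubes remain available if the selection is sequential or suitably randomized. Our lower bounds use tightly clustered inputs, and they do not quantify the bias on typical trajectories of a given plant. It also remains open whether the factor $\sqrt L$ in Theorem 3 is necessary.

# Supplementary Material

## A Theory

### A.1 Proof of Theorem 1

**Reduction to ranks.** The set $\{x\in U\cap D:k(x,x^\circ)\ge1/2\}$ is infinite. Order it linearly, and color each $N$-element subset by the set of ranks of the points that the rule keeps. There are finitely many colors. By Ramsey's theorem, there is a subset $T$ of size $2^N-1$ whose $N$-element subsets all have the same color $I\subseteq\{1,\dots,N\}$. We enlarge $I$ to size $m$, which only reveals more outputs.

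The policy will only specify the gap between earlier inputs in which the next input lies. It then plays the middle element of $T$ in that gap. After $n$ steps, every gap contains at least $2^{N-n}-1$ elements, so $N$ steps are always possible.

**Acceptance test.** Let $g$ be the $\mathcal N(0,R^2)$ density, let $a=2\Phi(-\Delta/R)$, and define the probability density
$$\nu_x(y)=\frac{\min\{g(y-f_+(x)),\,g(y-f_-(x))\}}{2\Phi(-f_+(x)/R)}.$$
Given a guess $\hat s\in\{+,-\}$, accept a sample $(x,y)$ with probability $a\nu_x(y)/g(y-f_{\hat s}(x))$. This is at most one because $0\le f_+(x)\le\Delta$. If the guess is correct, the sample is accepted with probability exactly $a$, and an accepted output has density $\nu_x$. Neither depends on the true sign.

**The policy.** Draw $c$ uniformly from $\{1,\dots,N\}$. A first pass assigns samples to the ranks $1,\dots,c$. Unassigned samples wait on a stack. Each new input is placed directly above the assigned inputs and below all waiting inputs. The top of the stack is therefore always the smallest waiting input.

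The policy first draws $m$ pilot samples, pushes them on the stack, and lets $\hat s$ be the sign of the sum of their outputs. For $i=1,\dots,c$, it then proceeds as follows.

- If $i\in I$, it draws samples until one is accepted. It assigns that sample to rank $i$ and pushes the rejected ones on the stack.
- If $i\notin I$, it pops the top of the stack and assigns it to rank $i$. If the stack is empty, it draws and assigns a new sample.

A second pass treats the ranks $N,N-1,\dots,c+1$ in mirror image. It takes place above all inputs of the first pass, with a new stack, the same guess, and no pilots.

Run to completion, the procedure would draw $N$ samples plus the number left on the two stacks. We stop it after $N$ samples, and call the run *successful* if both passes are complete with empty stacks. On success, the assigned ranks are the true ranks, so the retained samples are exactly the accepted ones.

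**Probability of success.** Consider the ideal experiment in which $\hat s$ is replaced by the true sign. The numbers of trials $G_i$ needed for $i\in I$ can then be generated in advance. They are independent geometric variables with mean $1/a$, independent of $c$. Put
$$W_i=G_i1_{\{i\in I\}}+m1_{\{i=1\}}.$$
In the first pass, the stack size obeys Lindley's recursion $h_i=\max\{h_{i-1}+W_i-1,0\}$ with $h_0=0$.

Call an interval of ranks *heavy* if the sum of its $W_i$ exceeds its number of elements. By the recursion, $h_c>0$ if and only if $c$ is the right endpoint of a heavy interval. Take a heavy interval with the largest right endpoint, then one with the largest right endpoint to the left of it, and so on. These intervals are disjoint and cover all right endpoints of heavy intervals. Hence there are at most $\sum_iW_i$ such endpoints.

Likewise, the second stack ends nonempty only if $c+1$ is the left endpoint of a heavy interval. The probability of failure is therefore at most
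$$\frac2N\,\mathbb E\sum_iW_i=\frac2N\Big(m+\frac ma\Big)\le\frac{2m}{N\Phi(-\Delta/R)}.$$

**Coupling.** In the ideal experiment, $c$ and $(G_i)$ determine all inputs and the event of success. Given these variables, the accepted outputs are independent with densities $\nu_{x_n}$. We can thus use the same $c$, $(G_i)$ and accepted outputs for both signs. The two observations $O$ then agree on success.

The real experiment differs from the ideal one only if the guess is wrong. Since $f_+\ge\Delta/2$ on $T$, this has probability at most
$$\Phi\big(-\sqrt m\Delta/(2R)\big)\le\tfrac12e^{-m\Delta^2/(8R^2)}$$
for each sign. Adding the three error probabilities gives $\eta$.

Finally, under $f_+$ a valid interval contains $\Delta$ with probability at least $1-\delta$, and contains $-\Delta$ with probability at least $1-\delta-\eta$. The case of $f_-$ is symmetric. ∎

### A.2 Proof of Proposition 2

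For a fixed $S$, iterated conditioning gives $\mathbb Ee^{\langle\alpha,\epsilon_S\rangle}\le e^{R^2\|\alpha\|^2/2}$ for all $\alpha\in\mathbb R^m$. For such vectors, Hsu, Kakade, and Zhang (2012, Theorem 2.1) show that
$$\mathbb P\big[\|\epsilon_S\|^2>R^2(m+2\sqrt{m\ell}+2\ell)\big]\le e^{-\ell}.$$
The noise contributes $k_S(x)^\top(K_S+\lambda I)^{-1}\epsilon_S$ to the error, and the remainder is at most $B\sigma_S(x)$ as in (1). A union bound over $S$ proves the first claim.

For the upper bound in (3), note that $\|(K_S+\lambda I)^{-1}k_S(x)\|^2\le\sigma_S^2(x)/\lambda$. If all inputs equal $x^\circ$, then $\sigma_S^2(x^\circ)=\lambda/(m+\lambda)$. By continuity, $\sigma_S^2(x^\circ)\le\lambda/m$ for inputs in a small enough neighborhood. Choosing $\lambda=R^2/B^2$ gives a half-width of at most
$$2R+R\sqrt{2\log(eN/m)+(2/m)\log(1/\delta)}.$$
The interval $[-B,B]$ is also always valid.

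For the lower bound, fix $\gamma\in(0,1)$ and apply Theorem 1 with $\Delta=\min\{B,(1-\gamma)R\sqrt{2\log(N/m)}\}$. Then $\Phi(-\Delta/R)\ge(m/N)^{(1-\gamma)^2+o(1)}$ and $m\Delta^2\to\infty$, so $\eta\to0$. ∎

### A.3 Proof of Theorem 3

We first prove a self-normalized inequality for weights that depend on the future.

**Lemma 6.** *With probability at least $1-\delta'$, the following holds simultaneously for all $w\in[0,1]^N$. If $p_n=\pi(\sigma_w^2(x_n))$ for all $n$, then*
$$\|Z_p\|_{V_p^{-1}}^2\le R^2\big(\Gamma_p+q\Gamma_w+2\log(1/\delta')\big).$$

*Proof.* Let $g_1,\dots,g_q$ be centered Gaussian processes with covariance $k$, and let $u$ be one with covariance $k/\lambda$. Take them jointly measurable, mutually independent, and independent of the filtration. Put
$$\psi_n=1\Big\{\sum_{i=1}^qg_i(x_n)^2>q\tau\Big\},\qquad M=\exp\sum_n\psi_n\Big(\frac{\epsilon_nu(x_n)}R-\frac{u(x_n)^2}2\Big).$$
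For fixed $g$ and $u$, both $\psi_n\in\{0,1\}$ and $u(x_n)$ are predictable, so $\mathbb EM\le1$. By Markov's inequality, the data satisfy $\mathbb E_{g,u}M\le1/\delta'$ with probability at least $1-\delta'$.

Fix such data and any $w$. Define a probability law $Q$ for $g$ by its density with respect to the prior,
$$\prod_{i=1}^qe^{\Gamma_w/2}\exp\Big(-\frac1{2\lambda}\sum_nw_ng_i(x_n)^2\Big)\le e^{q\Gamma_w/2}.$$
Under $Q$, the variables $g_1(x_n),\dots,g_q(x_n)$ are independent $\mathcal N(0,\sigma_w^2(x_n))$. Hence $\mathbb E_Q\psi_n=p_n$. The density bound, Jensen's inequality under $Q$, and a Gaussian integral over $u$ give
$$\begin{aligned}\mathbb E_{g,u}M&\ge e^{-q\Gamma_w/2}\,\mathbb E_u\exp\sum_np_n\Big(\frac{\epsilon_nu(x_n)}R-\frac{u(x_n)^2}2\Big)\\&=\exp\Big(\frac{\|Z_p\|^2_{V_p^{-1}}}{2R^2}-\frac{\Gamma_p+q\Gamma_w}2\Big).\end{aligned}$$
Taking logarithms proves the lemma. ∎

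**The fixed point.** Brouwer's theorem gives a solution $p$. The function $w\mapsto\Gamma_w$ is concave, with partial derivatives $\sigma_w^2(x_n)/\lambda$. Two solutions $p,p'$ therefore satisfy
$$\sum_n(p_n-p_n')\big(\sigma_p^2(x_n)-\sigma_{p'}^2(x_n)\big)\le0.$$
Since $\pi$ is increasing, every term with $p_n\ne p_n'$ is positive. Thus $p=p'$. Uniqueness and compactness also show that $p$ is continuous in the inputs.

**Size and determinant.** From $t/(1+t)\le\log(1+t)$ we get, for all $w$,
$$\sum_nw_n\sigma_w^2(x_n)/\lambda=\operatorname{tr}(I-\lambda V_w^{-1})\le\Gamma_w.\tag{4}$$
The Chernoff bound $(ze^{1-z})^{q/2}$ for the tails of $\chi_q^2/q$, at $z=4$ and $z=1/4$, gives
$$\pi(v)\le e^{-L}\ \text{ for }v\le\tau/4,\qquad\pi(v)\ge1-e^{-L}\ \text{ for }v\ge4\tau.$$
Together with (4), this yields $\sum_np_n\le Ne^{-L}+4\lambda\Gamma_p/\tau$.

Let $\xi_n=1_{\{n\in S\}}$. By concavity,
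$$\Gamma_p\le\Gamma_S+\sum_n(p_n-\xi_n)\sigma_S^2(x_n)/\lambda.$$
Condition on the data. The variable $a_n=\sigma^2_{S\setminus\{n\}}(x_n)/\lambda\le1/\lambda$ is independent of $\xi_n$, and $\sigma_S^2(x_n)/\lambda=a_n/(1+\xi_na_n)$. Hence the $n$-th summand has expectation
$$p_n(1-p_n)\,\mathbb E\frac{a_n^2}{1+a_n}\le\frac1\lambda\,\mathbb E\big[\xi_n\sigma_S^2(x_n)/\lambda\big].$$
Summing and using (4) proves the bound on $\Gamma_p$.

**Variance at discarded inputs.** Put $v_n=V_p^{-1/2}\phi_n$. Call $n$ *large* if $\sigma_p^2(x_n)>4\tau$, and *small* otherwise. Except with probability $Ne^{-L}=\delta/6$, all large indices are kept. Small indices satisfy $\|v_n\|^2\le4\tau/\lambda\le1/(8L)$.

We use the following matrix Chernoff bound (Tropp 2012). A sum of independent positive semidefinite matrices of dimension at most $N$ and norm at most $\rho$, with expectation $I$, dominates $I/2$ except with probability $Ne^{-1/(8\rho)}$. Apply it conditionally on the data, on the span of the $\phi_n$, to
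$$\lambda V_p^{-1}+\sum_{n\text{ large}}p_n\,v_n\otimes v_n+\sum_{n\text{ small}}\xi_n\,v_n\otimes v_n.$$
Here $\rho=1/(8L)$, and the deterministic part is split into pieces of norm at most $\rho$. Outside a further event of probability $\delta/6$, we obtain $V_S\succeq V_p/2$. Every discarded index is small, so it satisfies $\sigma_S^2(x_n)\le2\sigma_p^2(x_n)\le8\tau$.

**The noise.** Except with probability $2\delta/6$, we have $\max_n|\epsilon_n|\le E:=R\sqrt{2L}$. Put $t=\log(6/\delta)\in[1,L]$ and $\Lambda=R\sqrt{L(\Gamma_p+t)}$. We bound the three terms in
$$V_p^{-1/2}Z_S=V_p^{-1/2}Z_p+\sum_{n\text{ large}}(\xi_n-p_n)\epsilon_nv_n+\sum_{n\text{ small}}(\xi_n-p_n)\epsilon_nv_n.$$

For the first term, apply Lemma 6 with $w=p$. Since $q+1\le6L$, its norm is at most $\sqrt6\,\Lambda$, except with probability $\delta/6$.

For large $n$, we have $p_n\ge1/2$ and $p_n\|v_n\|^2\le1$. Since these indices are all kept, the second term has norm at most $Ne^{-L}\sqrt2\,E\le\Lambda/3$.

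For the third term we use Klein and Rio (2005, Theorem 1.1). Let $X_n$ be independent centered vectors with $\|X_n\|\le b$ and $\sup_{\|u\|\le1}\sum_n\mathbb E\langle u,X_n\rangle^2\le\varsigma^2$. Then $Y=\|\sum_nX_n\|$ satisfies
$$\mathbb P[Y\ge\mathbb EY+z]\le\exp\Big(-\frac{z^2}{2\varsigma^2+4b\,\mathbb EY+3bz}\Big).$$
It follows that $Y\le2\mathbb EY+\varsigma\sqrt{2t}+4bt$, except with probability $e^{-t}=\delta/6$. Conditionally on the data, we may take $b=E/\sqrt{8L}$ and $\varsigma=E$, and (4) gives $\mathbb EY\le E\sqrt{\Gamma_p}$. Hence
$$Y\le2E\big(\sqrt{\Gamma_p}+\sqrt{2t}\big)\le\sqrt{24}\,\Lambda.$$

The failure probabilities add up to $\delta$. Since $V_S\succeq V_p/2$,
$$\|Z_S\|_{V_S^{-1}}\le\sqrt2\,\big(\sqrt6+\tfrac13+\sqrt{24}\big)\Lambda\le11\Lambda.$$
Inequality (1) finishes the proof. ∎

### A.4 Proof of Theorem 4

Given the past, each sign has probability at least $p_0=\Phi(-B/R)$. By the martingale law of large numbers, both signs almost surely have lower frequency at least $p_0$. Put
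$$t_n=x_n-x^*=\sum_{l\ge n}2^{-l}s_l.$$
Then $|t_n|\le2^{1-n}$, and almost surely $s_nt_n>0$ for all $n$. Below, $c,C,c',C'$ are positive constants that depend only on $\kappa$ and $\lambda$.

**The posterior near $x^*$.** By stationarity, we may translate $x^*$ to $0$. The feature map is twice continuously differentiable. The function $\psi(t)=\phi(t)-\kappa(t)\phi(0)$ takes values orthogonal to $\phi(0)$. With $\zeta=\phi'(0)\ne0$, we have for $|t|\le1$
$$\psi(t)=t\zeta+O(t^2),\qquad ct^2\le\|\psi(t)\|^2=1-\kappa(t)^2\le Ct^2.$$
For any $S\subseteq\mathbb N$, define
$$A_S=\lambda I+\sum_{n\in S}\psi(t_n)\otimes\psi(t_n),\qquad b_S=A_S^{-1}\sum_{n\in S}\kappa(t_n)\psi(t_n),\qquad\theta_S=\langle b_S,\zeta\rangle,$$
and let $\theta=\theta_{\mathbb N}$. Since $\sum_n|t_n|\le2$, we have $\|A_S\|\le C$, $\|b_S\|\le C$, and
$$|\theta_S-\theta|\le C\sum_{n\notin S}|t_n|.\tag{5}$$

For finite $S$, write $V_S$ in block form with respect to $\phi(0)$ and its orthogonal complement. The Schur complement is
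$$\alpha_S=\lambda+\sum_{n\in S}\kappa(t_n)^2-\langle b_S,A_Sb_S\rangle=|S|+O(1).$$
Put $h_S(t)=\kappa(t)-\langle b_S,\psi(t)\rangle=1-\theta_St+O(t^2)$. Block inversion gives
$$\frac{\sigma_S^2(x^*+t)}\lambda=\frac{h_S(t)^2}{\alpha_S}+\langle\psi(t),A_S^{-1}\psi(t)\rangle,\qquad\mu_S(x^*)=\sum_{n\in S}\frac{h_S(t_n)}{\alpha_S}\,y_n.\tag{6}$$
Also $\Gamma_S=\log(\alpha_S/\lambda)+\log\det(A_S/\lambda)=\log|S|+O(1)$. Since $\sigma_S^2(x^*)=\lambda/\alpha_S$, the claim about the right side of (2) follows.

The selection maximizes the score $Q_S(t)=(\sigma_S^2(x^*+t)-\sigma_S^2(x^*))/\lambda$. Once $|S|$ exceeds a constant, (6) implies
$$ct^2\le Q_S(t)+\frac{2\theta_St}{\alpha_S}\le Ct^2\qquad(|t|\le1).\tag{7}$$

**The slope $\theta$ is almost surely nonzero.** Regard $\theta$ as a function on the convex set of sequences with $|t_l|\le2^{1-l}$. Differentiation gives
$$\frac{\partial\theta}{\partial t_l}=\big\langle\zeta,A_{\mathbb N}^{-1}\big[(\kappa\psi)'(t_l)-(\psi\otimes\psi)'(t_l)\,b_{\mathbb N}\big]\big\rangle=\langle\zeta,A_{\mathbb N}^{-1}\zeta\rangle+O(|t_l|).$$
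This lies between $c-C2^{-l}$ and $C$. In particular, $\theta$ is Lipschitz in the $\ell^1$ norm.

Changing $s_n$ from $-1$ to $+1$ adds $2^{1-n}$ to $t_1,\dots,t_n$ and leaves the other $t_l$ fixed. For $n$ larger than a constant, it therefore increases $\theta$ by an amount between $c'n2^{-n}$ and $C'n2^{-n}$.

Fix such an $n$ and the signs $s_1,\dots,s_{n-1}$. Compare any continuation that starts with $M$ plus signs to any that starts with $M$ minus signs. Their values of $\theta$ differ by at least
$$c'n2^{-n}-C'\sum_{l\ge n+M}l2^{-l}\ge n2^{-n}\big(c'-2C'(M+2)2^{-M}\big).$$
This is positive for a suitable constant $M$. Hence $\theta$ has no zero on at least one of the two sets of continuations, and
$$\mathbb P[\theta\ne0\mid s_1,\dots,s_{n-1}]\ge p_0^M.$$
By Lévy's zero-one law, $\theta\ne0$ almost surely. Put $s^*=-\operatorname{sign}\theta$.

**The selection becomes one-sided.** Fix a sign sequence with the above almost sure properties, and fix $n$. Once $|S|$ is large enough, depending on $n$ but not on $N$, we have $n\le N$ and $2|\theta_S|/\alpha_S\le ct_n^2/4$. As long as $n$ remains unselected, (7) shows that the next selected index $l$ satisfies
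$$Ct_l^2+\tfrac14ct_n^2\ge Q_S(t_l)\ge Q_S(t_n)\ge\tfrac34ct_n^2.$$
Only finitely many $l$ do so. Hence $n$ is selected within a number of steps that does not depend on $N$. By (5), there is a number $J$, independent of $N$, such that $|\theta_S-\theta|\le|\theta|/2$ from step $J$ on.

Enlarge $J$ so that (7) also holds from then on. Every index with $s_n=s^*$ then has a positive score. For large $N$, there are more than $m$ such indices among the first $N$, so one is always available. An index with $s_n=-s^*$ has score at most $Ct_n^2-|\theta||t_n|/\alpha_S$, which is positive only if $n\le\log_2m+O(1)$. Thus all but $O(\log m)$ selected samples have sign $s^*$.

**The limit.** Condition on the whole sign sequence. This fixes the inputs and $S$. The $y_n$ are then independent, and $y_n$ has the law $\mathcal N(f(x_n),R^2)$ conditioned on having sign $s_n$. Their means and variances are uniformly bounded. Along the indices with $s_n=s^*$, the means converge to
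$$f(x^*)+s^*R\,\Phi'(a)/\Phi(s^*a).$$
The weights in (6) equal $(1+O(2^{-n}))/(m+O(1))$. Hence the conditional mean of $\mu_S(x^*)$ has the same limit, and its conditional variance is $O(1/m)$. Chebyshev's inequality and dominated convergence finish the proof. ∎

### A.5 Proof of Proposition 5

Write the inputs as $x_n=rz_n$ with $|z_n|\le2$. All implied constants depend only on $\lambda$.

**Expansion.** Let $|S|=j$, $M=K_S+\lambda I$, and $k_S(rz)=\mathbf 1-e(z)$. Then $e_n(z)=r^2|z-z_n|^2/2+O(r^4)$. Since $M\mathbf 1$ differs from $(j+\lambda)\mathbf 1$ by $O(r^2j^{3/2})$ in norm,
$$\Big\|M^{-1}\mathbf 1-\frac{\mathbf 1}{j+\lambda}\Big\|=O(r^2\sqrt j),\qquad\|M^{-1}e(z)\|=O(r^2\sqrt j).\tag{8}$$
Insert this into $\sigma_S^2=1-(\mathbf 1-e)^\top M^{-1}(\mathbf 1-e)$. Up to a term that does not depend on $z$,
$$\frac{j+\lambda}{r^2}\,\sigma_S^2(rz)=F_S(z)+O(r^2j^2),\qquad F_S(z)=j|z|^2-2\Big\langle z,\sum_{n\in S}z_n\Big\rangle.\tag{9}$$

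**A rotating configuration.** Identify a plane in $\mathbb R^d$ with $\mathbb C$. With $\vartheta=\pi/(4m)$, put
$$u_0=-\frac1{2\cos\vartheta},\qquad u_j=(-1)^{j-1}e^{\mathrm i(2j-1)\vartheta}\quad(1\le j<m).$$
By induction, $u_0+\dots+u_{j-1}=(-1)^je^{\mathrm i(2j-2)\vartheta}/(2\cos\vartheta)$. If exactly these $j$ points have been selected, then
$$F_S(u_l)=j+(-1)^{l-j}\,\frac{\cos((2l-2j+1)\vartheta)}{\cos\vartheta}\quad(1\le l<m),\qquad F_S(u_0)\le\frac{j+2}3\le j.$$
The score is $j+1$ for $l=j$, and at most $j$ if $l-j$ is odd. If $l-j$ is even and nonzero, it is at most $j+\cos3\vartheta/\cos\vartheta=j+1-4\sin^2\vartheta$. So $u_j$ wins by a margin of at least $4\sin^2\vartheta\ge m^{-2}$.

**The policy.** Let $h=c_1N^{-4}$ and $r=c_2N^{-3}$. Play $z_1=u_0$, and then run the stages $j=1,\dots,m-1$. At time $n$ in stage $j$, play $z_n=(1+nh)u_j$, and end the stage if $y_n\ge\Delta$. After the last stage, play $u_0$.

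The number of times $2\le n\le N$ with $y_n\ge\Delta$ is binomial with mean at least $2m-1$. Hence all stages are completed with probability tending to one.

On this event, we claim that the rule selects $x_1$ and then the last sample of each stage, in order. Suppose this holds for the first $j$ selections. The factors $1+nh$ change each value of $F_S$ by $O(mNh)=O(c_1m^{-2})$. For small $c_1$, the samples of stage $j$ therefore lead all others by at least $m^{-2}/2$.

Within stage $j$, the function $\rho\mapsto F_S((1+\rho)u_j)$ has derivative $2j(1+\rho)+1+O(mNh)\ge2$. The last sample of the stage thus wins by at least $2h$.

The remainder in (9) is $O(c_2^2N^{-4})$. Displacing the inputs by at most $cN^{-8}$ changes the scores by $O((c/c_2)N^{-4})$. Choosing first $c_2$ and then $c$ small makes each of these errors less than $h/4$. This proves the claim.

By (8), every weight in $\mu_S(0)$ equals $(1+o(1))/m$, uniformly over $S$. All selected outputs except $y_1$ are at least $\Delta\ge R\Phi^{-1}(3/4)$, and the contribution of $y_1$ tends to zero in probability. Hence $\mu_S(0)\ge(1-o(1))\Delta$ with probability tending to one.

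Finally, (8) gives $\sigma_S^2(0)=O(1/m)$. The matrix $K_S$ differs from $\mathbf 1\mathbf 1^\top$ by $o(1)$ in trace norm, so $\Gamma_S=\log m+O(1)$. The right side of (2) at $0$ therefore tends to zero. ∎
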